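\documentclass[aps,pre]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cn}[1]{\lVert #1\rVert_{*}}

\begin{document}

\title{The Bethe Hessian of the Stochastic Block Model via Cramer's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Saade, Krzakala and Zdeborov\'a predicted that the negative eigenvalues of the
Bethe Hessian count the detectable communities of a sparse stochastic block
model, and that its eigenvectors detect them down to the Kesten--Stigum
threshold. We give a short proof for block models with fixed parameters whose
groups all have the same mean degree $c>1$. As in the existing proofs,
eigenvalues that tend to zero are disregarded at the critical value of the
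regularizer, and labels are obtained by randomized rounding. Those proofs rest on
the theorem of Bordenave, Lelarge and Massouli\'e on the non-backtracking
spectrum. Ours uses no prior spectral estimate. We truncate Cramer's rule at a
polylogarithmic degree and bound the coefficients by their second moments.
\end{abstract}

\maketitle

The stochastic block model is the usual test for an algorithm that looks for
communities in a graph. Each of $n$ vertices carries a hidden label
$g_u\in\{1,\dots,q\}$, and each pair $uv$ becomes an edge independently with
probability $p_{uv}=c_{g_ug_v}/n$. One sees the graph and tries to guess the
labels better than chance. In the most familiar case the groups have equal sizes,
and $c_{ab}$ equals $c_{\rm in}$ for $a=b$ and $c_{\rm out}$ otherwise. With $c$
the mean degree, efficient detection was predicted in \cite{DKMZ} to become
possible at the Kesten--Stigum threshold
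\begin{equation}\label{KS}
|c_{\rm in}-c_{\rm out}|>q\sqrt c\, .
\end{equation}
For two groups this is the exact limit of detectability \cite{Mas,MNS}.

A spectral method meant to reach (\ref{KS}) was proposed in \cite{redemption},
using the non-backtracking matrix $\rm B$. It was justified by Bordenave, Lelarge
and Massouli\'e \cite{BLM}. Their proof is long: it combines a high-trace
estimate over tangle-free paths, an analysis of neighborhoods of logarithmic
radius, and perturbation theory for non-normal matrices. Saade, Krzakala and
Zdeborov\'a \cite{SKZ} argued, by comparison with $\rm B$ and by the cavity
method, that a symmetric $n\times n$ matrix, the Bethe Hessian, does equally
well.

Their claim was made rigorous in stages. After related work of Mohanty,
Raghavendra and Wu \cite{MRW}, Stephan and Zhu \cite{SZ} counted the negative
outliers for $c\ge2$ and obtained detection for large $c$. Dong and McKenzie
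extended the count to all $c>1$ with test vectors on the $2$-core \cite{DM1}.
They then proved detection for all $c>1$, by building approximate eigenvectors
from the Green's function of the limiting tree and a transfer operator
\cite{DM2}. In this line of work the absence of further negative outliers is
deduced from \cite{BLM} or its extensions.

Here we prove both the count and detection, for fixed parameters and a common
mean degree $c>1$, without using \cite{BLM}. The reason this can be done briefly
is that, once denominators are cleared, the determinant and the cofactors of the
Bethe Hessian have degree at most two in each edge variable. A walk can wind many
times around a small dense subgraph, which is why tangles must be removed in the
trace method. A term of the determinant cannot, and second moments suffice. They
lead to an inequality between quadratic forms that controls eigenvalues and
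eigenvectors together, so we never construct the eigenvectors. The only result we
import about random graphs is the law of large numbers for neighborhoods of fixed
radius.

We state the theorem in Sec.~\ref{sec:result}. Section~\ref{sec:det} expands the
determinant and says which ideas come from earlier work.
Section~\ref{sec:spectrum} proves the spectral statements, and
Sec.~\ref{sec:labels} turns an eigenvector into labels.

\section{Detection with the Bethe Hessian}
\label{sec:result}

Let $A$ be the adjacency matrix of the graph and $D$ the diagonal matrix of the
degrees $d_u$. The Bethe Hessian with regularizer $r$ is
\begin{equation}
H(r)=(r^2-1)I-rA+D\, .
\end{equation}

We fix $q$, a symmetric nonnegative matrix $(c_{ab})$ and proportions $\pi_a>0$,
and assume that
\begin{equation}\label{degree}
\sum_b c_{ab}\pi_b=c>1\qquad\text{for every }a .
\end{equation}
The labels are deterministic, and group $a$ has $n_a=\pi_an+O(n^{2/3})$ vertices.
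Independent labels of law $\pi$ are covered by conditioning. The matrix
$(c_{ab}\pi_b)$ has real eigenvalues $\mu_1=c,\mu_2,\dots,\mu_q$ in $[-c,c]$,
with eigenfunctions $f_1=1,f_2,\dots,f_q$ orthonormal in $L^2(\pi)$. The planted
vectors $\phi_i(u)=f_i(g_u)/\sqrt n$ are the columns of a matrix $\Phi$. With
$\Lambda={\rm diag}(\mu_i)$,
\begin{equation}\label{planted}
(p_{uv})=\Phi\Lambda\Phi\tp,\qquad \Phi\tp\Phi=I+O(n^{-1/3}),\qquad
\sum_vp_{uv}=c+O(n^{-1/3}) .
\end{equation}
The assortative and the disassortative informative directions are indexed by
$I_\pm=\{i:\pm\mu_i>\sqrt c\}$. As in \cite{DM2}, the overlap of a labeling
$\tilde g$ is
\[
\max_{\tau}\ \frac1n\sum_u\big(\mathbf 1\{g_u=\tau(\tilde g_u)\}
-\pi_{\tau(\tilde g_u)}\big),
\]
where $\tau$ runs over the permutations of the labels. For equal groups this is
$1-1/q$ times the overlap of \cite{SKZ}. ``With high probability'' means with
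probability tending to one as $n\to\infty$.

\begin{theorem}
In the model above, fix $\alpha>0$ and put $\delta=(\log n)^{-\alpha}$. There are
constants $\kappa,C>0$ such that the following hold with high probability.
\begin{enumerate}
\item[(i)] For all real $r$ with $|r|\ge\sqrt c+\delta$ and
$\min_i|r-\mu_i|\ge\delta$, the matrix $H(r)$ is invertible and has exactly
$\#\{i:\mu_i/r>1\}$ negative eigenvalues.
\item[(ii)] For each sign and all $r$ within $\delta$ of $\pm\sqrt c$, the
$|I_\pm|$ smallest eigenvalues of $H(r)$ are at most $-\kappa$, and all the
others are at least $-C\delta$.
\item[(iii)] For the same $r$, let $V_\pm$ be the span of the eigenvectors of
these $|I_\pm|$ eigenvalues. Every unit vector $x\in V_\pm$ satisfies
$\sum_{i\in I_\pm}\langle x,\phi_i\rangle^2\ge\kappa$.
\item[(iv)] If $|\mu_i|>\sqrt c$ for some $i\ne1$, the randomized rounding of
Sec.~\ref{sec:labels}, applied to a vector of $V_+$ or $V_-$, has overlap at
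least $\kappa$.
\end{enumerate}
\end{theorem}

In the symmetric model $\mu_2=\dots=\mu_q=(c_{\rm in}-c_{\rm out})/q$. Under
(\ref{KS}), which forces $c>1$, the matrices $H(\sqrt c)$ and $H(-\sqrt c)$
therefore have $q$ negative outliers between them, and their eigenvectors detect
the groups. Statements (i) and (ii) contain the counting theorem of \cite{DM1},
where the margin is $(\log n)^{-\alpha}$ with $\alpha<1/2$. Some margin appears
to be necessary: the experiments reported there suggest that at $r=\pm\sqrt c$
exactly, the edge of the bulk is negative with nonvanishing probability.

Below, $C$ and the constants in $O(\cdot)$ depend only on the model and on
$\alpha$, and may change from line to line. Matrix norms are operator norms, and
$n$ is large.

\section{The determinant and its relation to earlier work}
\label{sec:det}

\subsection{Weighted matrices and the non-backtracking operator}

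Attach a variable $w_e$ to every pair $e=uv$ of distinct vertices. The weighted
Bethe Hessian $M=M(w)$ has entries
\begin{equation}\label{M}
M_{uu}=1+\sum_{v\ne u}\frac{w_{uv}^2}{1-w_{uv}^2},\qquad
M_{uv}=-\frac{w_{uv}}{1-w_{uv}^2}\quad(u\neq v).
\end{equation}
Thus $H(r)=(r^2-1)M(A/r)$. Clearing denominators in Cramer's rule gives
\begin{equation}\label{cramer}
MR=ZI,\qquad Z=\det M\prod_e(1-w_e^2),\qquad R={\rm adj}\,M\prod_e(1-w_e^2).
\end{equation}

By the weighted Ihara--Bass formula \cite{WF}, $Z=\det(I-{\rm B}_w)$, where
${\rm B}_w$ is the weighted non-backtracking matrix. The proof of the theorem
does not need this formula, but it explains where the method comes from. Bounding
a spectral radius through second moments of the characteristic polynomial is an
idea of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}. Coste \cite{Coste}
applied it to sparse directed graphs and suggested it as an alternative to
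\cite{BLM}. The closest work is that of Mohanty and Rajaraman \cite{MR}. They
expand $\det(I-{\rm B}_w)$ and bound its second moment, which recovers the
spectral bound of \cite{BLM} up to a constant factor and with constant
probability. The formula for $Z$ in Lemma~\ref{lem:expand} is essentially their
expansion; see also \cite{WF2} for related graph polynomials. Centering the
weights, and passing from invertibility to positivity by continuity, are familiar
from \cite{FM,BBK}.

What we add is to expand $R$ as well as $Z$, and to keep only the terms of low
degree. These can be estimated with the sharp constant, and they still provide an
approximate inverse of $M$.

\subsection{Expansion over subgraphs}

Cycles are simple and have length at least three. For a set of pairs $F$ we write
$w^F=\prod_{e\in F}w_e$.

\begin{lemma}\label{lem:expand}
Let $\Gamma$ run over the families of vertex-disjoint oriented cycles, with
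${\rm cyc}(\Gamma)$ the number of cycles, and let $F$ run over the sets of pairs
that are not edges of $\Gamma$. Then
\begin{equation}\label{expand}
Z=\sum_{\Gamma,F}(-1)^{{\rm cyc}(\Gamma)+|F|}\,w^\Gamma(w^F)^2
\prod_{x\notin\Gamma}(1-\deg_Fx),
\end{equation}
where the product is over the vertices that $\Gamma$ does not visit. The entry
$R_{uv}$ is the same sum, except that $\Gamma$ also contains a simple path from
$u$ to $v$, disjoint from its cycles. For $u=v$ this path is a single vertex.
\end{lemma}

\begin{proof}
Sort the permutations in the determinant by their family $\Gamma$ of cycles of
length at least three. In a cofactor there is in addition a path from $u$ to $v$,
which we put in $\Gamma$. Including signs, $\Gamma$ contributes
$(-1)^{{\rm cyc}(\Gamma)}\prod_{e\in\Gamma}w_e/(1-w_e^2)$.

The other vertices are covered by fixed points and transpositions. Take commuting
variables $y_x$ with $y_x^2=0$, and set $y_x=0$ on $\Gamma$. The sum over these
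coverings is the coefficient of $\prod_{x\notin\Gamma}y_x$ in
\[
\prod_x(1+M_{xx}y_x)\prod_{e=xx'}(1-M_{xx'}^2y_xy_{x'})
=\prod_x(1+y_x)\prod_{e=xx'}\frac{1-w_e^2(1-y_x)(1-y_{x'})}{1-w_e^2}.
\]
To check this equality, put $\beta_e=w_e^2/(1-w_e^2)$ and write
$1+M_{xx}y_x=(1+y_x)\prod_{e\ni x}(1+\beta_ey_x)$. Since
$\beta_e^2-M_{xx'}^2=-\beta_e$, the three factors that belong to $e=xx'$ have
product $1+\beta_e(y_x+y_{x'}-y_xy_{x'})$, which is the fraction on the right.

The fraction equals $1$ for $e\in\Gamma$, so multiplying by $\prod_e(1-w_e^2)$
cancels each denominator exactly once. Expand the remaining numerators, and let
$F$ be the set of pairs at which the second term is chosen. The coefficient of
$y_x$ in $(1+y_x)(1-y_x)^{\deg_Fx}$ is $1-\deg_Fx$.
\end{proof}

If $w$ vanishes outside a disjoint union of cycles, (\ref{expand}) gives
$Z=\prod_\omega(1-w^\omega)$, a product over oriented cycles $\omega$. We measure
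the general failure of this identity through the logarithmic derivative, and we
also compare $R$ with $ZI$. Define the formal power series
\begin{equation}\label{series}
h=-\sum_\omega|\omega|\sum_{j\ge1}(w^\omega)^j,\qquad
\Theta=\sum_ew_e\frac{\partial Z}{\partial w_e}-hZ,\qquad S=R-ZI .
\end{equation}

The \emph{support} of a monomial is the graph formed by the pairs whose variables
occur in it. The \emph{roots} of $R_{uv}$ and $S_{uv}$ are $u$ and $v$, while $Z$
and $\Theta$ have none. Let $U$ be a graph without isolated vertices, in which
some vertices, including all leaves, are marked. A component with no marked
vertex and no vertex of degree at least three is a cycle, which we call
\emph{free}. The \emph{nodes} of $U$ are the marked vertices, the vertices of
degree at least three, and one vertex on each free cycle. They cut $U$ into
paths, possibly closed, which we call \emph{chains}. Let $m(U)$ be the number of
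chains.

\begin{lemma}\label{lem:support}
Let $X$ be one of $Z$, $\Theta$, $S_{uv}$.
\begin{enumerate}
\item[(a)] The support of each monomial of $X$ contains the roots, and only roots
can be leaves. For $X=\Theta$ it has a vertex of degree at least three.
\item[(b)] Suppose that the roots of $X$ are marked in $U$. The monomials of
degree $k$ in $X$ with support contained in $U$ have total absolute coefficient
at most $2(k+1)48^{m(U)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a nonzero term of $Z$ or $R_{uv}$ and a vertex $x$ that is not a root.
Either $x$ meets two edges of $\Gamma$, or it is off $\Gamma$ and $\deg_Fx\ne1$.
So $x$ is not a leaf, and multiplying by $(w^\omega)^j$ creates no leaf. For
$u\ne v$ the path contains both roots. The series $S_{uu}$ vanishes when all
variables at $u$ do, so its supports contain $u$. The series $\Theta$ vanishes
when $w$ is restricted to a disjoint union of cycles, so none of its supports is
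such a union. This proves (a).

At an inner vertex of a chain, the same observation shows that the two edges are
both absent, both in $F$, or consecutive in $\Gamma$. Each chain thus has at most
four states: absent, in $F$, or in $\Gamma$ with one of two directions. With
$m=m(U)$, at most $4^m$ nonzero terms are supported in $U$. Each coefficient is
at most $\prod_{\rm nodes}2^{\deg_Ux}=4^m$ in absolute value. The total is
therefore at most $16^m$ for $Z$ and for $R_{uv}$, and at most $k16^m$ for the
derivative in $\Theta$. For $hZ$ we also choose one of at most $3^m$ oriented
cycles, with $|\omega|\le k$, and then the degree determines $j$. This gives at
most $k48^m$, and (b) follows.
\end{proof}

\section{The spectrum on the stochastic block model}
\label{sec:spectrum}

We now substitute $w=tW$, where $t$ is real and $W_e=A_e-p_e$. The $W_e$ are
independent and centered, $|W_e|\le1$, and $\E|W_e|^j\le p_e$ for $j\ge2$. Each
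series $X$ of the previous section becomes a series $\sum_kX_kt^k$, and
$\Theta=tZ'-hZ$. We shall keep the degrees up to
\[
L=\lceil\delta^{-1}\log^2n\rceil .
\]

\subsection{Second moments of the coefficients}

Give a graph $U$ the weight $\prod_{e\in U}(p_e/c)$. By (\ref{planted}) and
$p_e=O(1/n)$, for $1\le\ell\le L$,
\begin{equation}\label{paths}
\begin{split}
&\text{the paths of length $\ell$ with given ends have total weight at most }C/n,\\
&\text{the cycles of length $\ell$ have total weight at most }C/\ell .
\end{split}
\end{equation}
Indeed, bound the last edge by $C/n$, sum over the inner vertices one at a time,
and use $(1+O(n^{-1/3}))^L=O(1)$. The two ends may coincide. For cycles, sum over
the starting vertex and divide by $\ell$.

\begin{lemma}\label{lem:moment}
For $k\le L$,
\[
\E Z_k^2\le L^Cc^k,\qquad \E\Theta_k^2\le L^Cc^k/n,\qquad
\sum_{u,v,u',v'}\big|\E\,(S_k)_{uv}(S_k)_{u'v'}\big|\le L^Cc^kn .
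\]
\end{lemma}

\begin{proof}
Expand each product into pairs of monomials. Let $U$ be the union of the two
supports, with the roots marked. The expectation of a pair vanishes unless every
edge of $U$ has total exponent at least two. In that case $U$ has at most $k$
edges, and the absolute value of the expectation is at most $\prod_{e\in U}p_e$,
hence at most $c^k$ times the weight of $U$.

Let $\chi=\frac12\sum_{x\in U}(\deg_Ux-2)$ be the number of edges of $U$ minus
its number of vertices. We claim that every contributing pair has
$\chi\ge\chi_0$, where $\chi_0=0,1,-1$ in the three cases. The first two follow
from Lemma~\ref{lem:support}(a). In the third, $\chi\le-2$ forces $u,v,u',v'$ to
be four distinct leaves and all other degrees to be two. The path from $u$ to $v$
in the first monomial is then a whole component of $U$. The second monomial has
no root on it, so it uses none of its edges. These edges have total exponent one,
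and the expectation vanishes.

By Lemma~\ref{lem:support}(b) it remains to show that
\begin{equation}\label{count}
\sum_U 48^{2m(U)}\prod_{e\in U}(p_e/c)\le L^Cn^{-\chi_0}.
\end{equation}
The sum is over the graphs with at most $L$ edges and $\chi\ge\chi_0$, each with
a list of zero or four roots that includes all its leaves. Free cycles do not
change $\chi$. By (\ref{paths}), summing over them costs a factor at most
$\exp(C\sum_{\ell\le L}1/\ell)\le L^C$.

The rest of $U$ has $\nu\le2L$ nodes and $m=\nu+\chi$ chains. At most four nodes
have degree below three, so $2m\ge3(\nu-4)$, that is, $m\le3\chi+12$. Choose the
nodes, the roots among them, and the two ends and the length of each chain. Then
sum over the inner vertices with (\ref{paths}). For given $\nu$ and $\chi$ the
result is at most
\[
n^\nu(2L)^4(CL^3/n)^m\le(2L)^4(CL^3)^{3\chi+12}\,n^{-\chi}.
\]
Since $L^9=o(n)$, summing over $\nu\le2L$ and $\chi\ge\chi_0$ gives
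(\ref{count}).
\end{proof}

\subsection{Positivity of the centered matrix}

Let $J=\{t:|t|\le1/(\sqrt c+\delta)\}$. We remove the mean of the adjacency term
from the Bethe Hessian by setting
\[
K(t)=M(tA)+t\,\Phi\Lambda\Phi\tp .
\]

\begin{proposition}\label{prop}
With high probability, for all $t\in J$, the matrix $K(t)$ is positive definite
and $\Phi\tp K(t)^{-1}\Phi=I+O(n^{-1/3})$.
\end{proposition}

\begin{proof}
For a series $X$ put $\bar X(t)=\sum_{k\le L}X_kt^k$ and
$\cn X=\sum_{k\le L}c^{-k/2}\|X_k\|$. On $J$ we have $\|\bar X\|\le\cn X$ and
\begin{equation}\label{trunc}
\|\bar X\bar Y-\overline{XY}\|\le(\sqrt c\,|t|)^{L+1}\cn X\cn Y .
\end{equation}
By the choice of $L$, the factor $(\sqrt c\,|t|)^L$ decays faster than any power
of $n$, uniformly on $J$.

\emph{Size of the series.} Let $\eta=1/20$. The entries of $\Phi$ are
$O(n^{-1/2})$, and the Frobenius norm dominates the operator norm. So
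Lemma~\ref{lem:moment} and Markov's inequality give, with high probability,
\begin{equation}\label{sizes}
\cn Z\le n^\eta,\qquad \cn S\le n^{\eta+1/2},\qquad
\cn\Theta+\cn{\Phi\tp S\Phi}\le n^{\eta-1/2}.
\end{equation}
Next consider $h$. The products $W^\omega$ of distinct unoriented cycles are
orthogonal. By (\ref{paths}), the terms with $j=1$ in (\ref{series}) thus give
orthogonal coefficients, with second moment at most $Ckc^k$ in degree $k\le L$.
For $|t|\le c^{-1/2}$, the terms with $j\ge2$ and $|\omega|=k\le L$ have expected
absolute sum at most $C(ct^2)^k$. Hence $\E\cn h\le CL^2$, and on $J$
\[
\E|\bar h(t)|\le C\Big(\sum_{k\ge1}k(ct^2)^k\Big)^{1/2}+C\sum_{k\ge1}(ct^2)^k
\le\frac{C|t|}{1-ct^2}.
\]
It follows that $\E\int_J|\bar h(t)/t|\,dt=O(\log\log n)$. So with high
probability
\begin{equation}\label{hsize}
\cn h\le n^\eta,\qquad \int_J|\bar h(t)/t|\,dt\le\eta\log n .
\end{equation}
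Also $\max_ud_u\le\log n$ with high probability, since
$\Pr(d_u\ge k)\le C^k/k!$. The rest of the proof is deterministic.

\emph{The truncated determinant is not small.} Truncate $tZ'=hZ+\Theta$ and
divide by $t$. By (\ref{trunc})--(\ref{hsize}) and $\Theta_0=0$,
\[
\bar Z'=(\bar h/t)\bar Z+O(n^{\eta-1/2}),\qquad\bar Z(0)=1 .
\]
Put $\Omega(t)=\int_0^t\bar h(s)\,ds/s$, so that $e^{|\Omega|}\le n^\eta$. Then
$(e^{-\Omega}\bar Z)'=O(n^{2\eta-1/2})$. Hence $e^{-\Omega}\bar Z\ge1/2$, and
$\bar Z\ge n^{-\eta}/2$ on $J$.

\emph{An approximate inverse.} Let $M=M(tW)$. From (\ref{M}) we have
$\|M_k\|\le n$, so $\cn M\le Cn$ and $\|M-\bar M\|\le Cnc^{-L/2}$. Truncating
(\ref{cramer}) therefore gives $\|M\bar R-\bar ZI\|\le n^{-2}$. Dividing by
$\bar Z$ shows that $M$ is invertible, with
\[
M^{-1}=I+\bar S/\bar Z+O(1/n).
\]
By (\ref{sizes}) and (\ref{planted}), $\|M^{-1}\|=O(n^{3/5})$ and
$\Phi\tp M^{-1}\Phi=I+O(n^{-1/3})$. The symmetric matrix $M$ equals $I$ at $t=0$
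and is invertible throughout the interval $J$, so it is positive definite there.

\emph{Back to $K$.} An off-diagonal entry of $K-M$ is $O(1/n)$ on an edge and
$O(n^{-3})$ elsewhere. The diagonal entry at $u$ is $O((1+d_u)/n)$. Thus
$\|K-M\|=O(\log n/n)$, which is less than $n^{-1/3}$ times the smallest
eigenvalue of $M$. Hence $(1-n^{-1/3})M\preceq K\preceq(1+n^{-1/3})M$. Inverting
these inequalities finishes the proof.
\end{proof}

\subsection{Counting the negative eigenvalues}

We put back the term of rank at most $q$, as is usual for finite-rank
perturbations \cite{BN}. Let $t=1/r\in J$ and $G=\Phi\tp K^{-1}\Phi$. Each
$x\in\mathbb R^n$ is uniquely $K^{-1}\Phi G^{-1}z+x'$, with $z\in\mathbb R^q$ and
$\Phi\tp x'=0$; here $z=\Phi\tp x$. The two parts are orthogonal for $K$, so
\begin{equation}\label{split}
\frac{x\tp H(r)x}{r^2-1}=z\tp(G^{-1}-\Lambda/r)z+(x')\tp Kx' .
\end{equation}
By Proposition~\ref{prop} the last form is positive definite, and
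$G^{-1}-\Lambda/r={\rm diag}(1-\mu_i/r)+O(n^{-1/3})$. Under the assumptions of
(i), $|1-\mu_i/r|\ge\delta/C$ for all $i$. Sylvester's law of inertia now proves
(i).

To reach the threshold, note that for $1\le s\le s'$,
\[
\frac{H(\pm s)}{s}-\frac{H(\pm s')}{s'}
=(s'-s)\Big(\frac{D-I}{ss'}-I\Big)\succeq-2(s'-s)I .
\]
Take $s'=\sqrt c+\delta$ and apply (\ref{split}) at $\pm s'$, where
$1\mp\mu_i/s'\ge0$ for $i\notin I_\pm$. For all $r$ within $\delta$ of
$\pm\sqrt c$ and all unit vectors $x$, we obtain
\begin{equation}\label{master}
x\tp H(r)x\ge-C\sum_{i\in I_\pm}\langle x,\phi_i\rangle^2-C\delta .
\end{equation}
By the min-max principle, at most $|I_\pm|$ eigenvalues lie below $-C\delta$.
Moreover, a unit vector with $x\tp H(r)x\le-\kappa$ must have
$\sum_{i\in I_\pm}\langle x,\phi_i\rangle^2\ge\kappa/(2C)$. After decreasing
$\kappa$, both (ii) and (iii) therefore follow once we find a subspace of
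dimension $|I_\pm|$ on which $x\tp H(r)x\le-\kappa\|x\|^2$.

\subsection{Negative directions at the threshold}

Let $\mathcal T$ be the random tree whose root $o$ has a label of law $\pi$, and
in which a vertex of label $a$ has, independently for each $b$, a Poisson number
of children of label $b$ with mean $c_{ab}\pi_b$. We use the following standard
law of large numbers. Suppose that $\Psi(u)$ depends only on the labeled ball of
a fixed radius around $u$, and is bounded by a polynomial in the size of that
ball. Then
\begin{equation}\label{lln}
\frac1n\sum_u\Psi(u)\longrightarrow\E_{\mathcal T}\Psi(o)
\quad\text{in probability.}
\end{equation}
For bounded $\Psi$ this is local convergence of the graph \cite{BJR,vdH}. The
general case follows by truncation, because the ball is dominated by a binomial
branching process and so its size has bounded moments.

Let $t=\pm c^{-1/2}$ and $i\in I_\pm$, so that $\mu_it>1$. Our test vectors are
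built from the increments of the Kesten--Stigum martingale \cite{KeSt}. Let
$Y_{i,k}(u)$ be the sum of $f_i(g_v)$ over the vertices $v$ at distance $k$ from
$u$. For a fixed integer $\ell$, put
\[
\xi_{i,0}=Y_{i,0},\qquad\xi_{i,k}=t^k(Y_{i,k}-\mu_iY_{i,k-1})\quad(k\ge1),\qquad
y_i=\sum_{k\ge0}\theta_k\xi_{i,k},\qquad\theta_k=\max(1-k/\ell,0).
\]
At the root of $\mathcal T$ the variables $\xi_{i,k}$ are orthonormal. Indeed,
given the earlier generations, the label counts in generation $k\ge1$ are
independent Poisson variables. So $\xi_{i,k}$ has conditional mean zero, and
\[
\E\,\xi_{i,k}\xi_{j,k}=t^{2k}\,\E\sum_{{\rm dist}(o,v)=k}f_i(g_v)f_j(g_v)
=t^{2k}c^k\,\mathbf 1\{i=j\}=\mathbf 1\{i=j\}.
\]
With $s_0=\sum_k\theta_k^2$, (\ref{lln}) gives
$y_i\tp y_j/n\to s_0\mathbf 1\{i=j\}$.

Since the offspring are Poisson, the expectation of a sum over the neighbors $o'$
of $o$ equals $c$ times an expectation $\E'$ in the following model. The labels
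of $o,o'$ have joint law $\pi_ac_{ab}\pi_b/c$. Given these labels, independent
trees are grown from $o$ and $o'$, and the edge $oo'$ is added. Using
$t^2H(1/t)=(1-t^2)I+t^2D-tA$ and $ct^2=1$, we get
\begin{equation}\label{form}
\frac{t^2}{n}\,y_i\tp H(1/t)y_j\longrightarrow
(1-t^2)s_0\mathbf 1\{i=j\}+\E'y_i(o)y_j(o)-t^{-1}\E'y_i(o)y_j(o').
\end{equation}

Let $\xi$ and $\xi'$ be the variables of the two trees before they are joined.
Adding the edge changes $\xi_{i,k}$ into $\xi_{i,k}+t\xi'_{i,k-1}$ for $k\ge1$.
Thus
\[
y_i(o)=\sum_k(\theta_k\xi_{i,k}+t\theta_{k+1}\xi'_{i,k}),\qquad
y_i(o')=\sum_k(\theta_k\xi'_{i,k}+t\theta_{k+1}\xi_{i,k}).
\]
All the $\xi$ and $\xi'$ are orthonormal, except that
$\E'\xi_{i,0}\xi'_{i,0}=\mu_i/c=\mu_it^2$. So the limit (\ref{form}) vanishes for
$i\ne j$. For $i=j$, with $s_1=\sum_k\theta_k\theta_{k+1}$,
\[
\E'y_i(o)^2=s_0+t^2(s_0-1)+2\mu_it^3\theta_1,\qquad
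\E'y_i(o)y_i(o')=2ts_1+\mu_it^2(1+t^2\theta_1^2).
\]
Since $2s_0-2s_1-1=\sum_k(\theta_k-\theta_{k+1})^2=1/\ell$ and
$1-\theta_1=1/\ell$, the limit (\ref{form}) equals
\begin{equation}
-(1-t^2)(\mu_it-1)+\frac1\ell-\frac{\mu_it^3}{\ell^2}.
\end{equation}
For a large fixed $\ell$ this is negative for every $i\in I_\pm$. The limits do
not change if $1/t$ is replaced by any $r$ within $\delta$ of it, uniformly in
$r$, because $y_i\tp y_j/n$ and $y_i\tp Ay_j/n$ converge. The span of the $y_i$
is the required subspace, and (ii) and (iii) are proved.

\subsection{The regularizer and the bulk}

The following remarks connect the theorem with the rest of the picture in
\cite{SKZ}. They are not needed for its proof.

The regularizer proposed there for general graphs is $\sqrt{\rho({\rm B})}$,
where $\rho$ is the spectral radius. By the Ihara--Bass formula, a number $r>1$
is an eigenvalue of $\rm B$ exactly when $H(r)$ is singular. By (i), $H(r)$ is
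positive definite for $r\ge c+\delta$ and has a negative eigenvalue at
$r=c-\delta$. As $\rho({\rm B})$ is an eigenvalue of the nonnegative matrix
$\rm B$, we get $|\rho({\rm B})-c|\le\delta$ with high probability. So
(ii)--(iv) apply to $r=\pm\sqrt{\rho({\rm B})}$. They also apply when $c$ is
replaced by the empirical mean degree.

For every fixed $|r|>1$ and $\epsilon>0$, only $o(n)$ eigenvalues lie below
$-\epsilon$, with high probability. The reason is the known positivity of $H(r)$
on a finite tree: if $v^-$ is the parent of $v$, then
\begin{equation}\label{tree}
x\tp H(r)x=(r^2-1)x_o^2+\sum_{v\ne o}(rx_v-x_{v^-})^2 .
\end{equation}
Delete the edges at all vertices of degree above a large constant. The rank of
the change in $H$ is an arbitrarily small fraction of $n$, and the new matrix
$\tilde H$ has bounded norm. For a polynomial $P$, (\ref{tree}) gives
$(\tilde HP(\tilde H)^2)_{uu}\ge0$ at the $n-o(n)$ vertices whose ball of radius
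$\deg P+1$ is a tree. Let $P(\lambda)$ approximate $\min(\lambda,0)$ uniformly,
and take the trace to conclude.

On the other hand, the positivity in (i) cannot be improved to a gap independent
of $n$. Take a tree of depth $\ell$ in which each vertex above the last level has
$\lceil r^2\rceil$ children, and put $x_v=r^{-{\rm dist}(o,v)}$ in (\ref{tree}).
This shows that the tree has an eigenvalue in $(0,r^2/\ell)$. By (\ref{lln}) it
occurs as a component a linear number of times. The empty interval around zero
obtained in \cite{SKZ}, for the cavity density with its atoms removed, thus has
no counterpart for the full spectrum.

\section{From eigenvectors to labels}
\label{sec:labels}

We prove (iv) by a standard clipping argument; randomized rounding is also how
\cite{DM2} produces labels. If $V_-\ne0$, let $x$ be any unit vector in it.
Otherwise the hypothesis gives $\dim V_+\ge2$, and we let $x$ be any unit vector
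of $V_+$ orthogonal to the constants. Let $s_u$ be the point of $[-1,1]$ closest
to $\sqrt n\,x_u/T$, where $T$ is a large constant depending on the model.
Independently for each $u$, set $\tilde g_u=1$ with probability $(1+s_u)/2$, and
$\tilde g_u=2$ otherwise.

By (iii), some $i\ne1$ has $|\langle x,\phi_i\rangle|\ge\beta:=\sqrt{\kappa/q}$.
Since $|Ts_u-\sqrt n\,x_u|\le nx_u^2/T$,
\[
\Big|\frac Tn\sum_uf_i(g_u)s_u-\langle x,\phi_i\rangle\Big|
\le\frac{\max_a|f_i(a)|}{T}\le\frac\beta2
\]
for $T$ large enough. Consider the $q\times q$ matrix
\[
N_{ab}=\frac1n\sum_u\Big(\mathbf 1\{g_u=a\}-\frac{n_a}n\Big)
\mathbf 1\{\tilde g_u=b\}.
\]
As $f_i$ has mean zero, Chebyshev's inequality gives, with high probability,
\[
\Big|\sum_af_i(a)N_{a1}\Big|=\Big|\frac1{2n}\sum_uf_i(g_u)s_u\Big|+o(1)
\ge\frac\beta{4T}-o(1).
\]
So $\epsilon=\max_{a,b}|N_{ab}|$ is bounded below by a positive constant. The
rows and columns of $N$ sum to zero. The matrix with entries
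$(1+N_{ab}/\epsilon)/q$ is therefore doubly stochastic, and its entrywise inner
product with $N$ is at least $\epsilon/q$. By Birkhoff's theorem it is an average
of permutation matrices, so $\sum_bN_{\tau(b)b}\ge\epsilon/q$ for some
permutation $\tau$. The overlap is thus at least $\epsilon/q-o(1)$. Decreasing
$\kappa$ once more completes the proof of the theorem.

\section{Conclusion and outlook}

For block models with fixed parameters and a common mean degree $c>1$, the count
of negative outliers and detection down to the Kesten--Stigum threshold follow
from a truncated form of Cramer's rule and one explicit family of test vectors.
The argument does not give the limiting positions of the outliers, or match them
one by one with the $\mu_i$; these refinements are in \cite{DM2}. Like
\cite{DM2}, it does not analyze the $k$-means and sign rules used in the
experiments of \cite{SKZ}.

The positivity of $M(tW)$ used only the independence of the edges, the bound
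$p_{uv}=O(1/n)$ and a bound on the expected degrees. It would be interesting to
carry the method over to weighted graphs, and to groups with unequal mean
degrees, where the maximal expected degree should give way to the growth rate of
the limiting tree.

\begin{thebibliography}{99}

\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a, Asymptotic
analysis of the stochastic block model for modular networks and its algorithmic
applications, Phys. Rev. E 84, 066106 (2011).

\bibitem{Mas} L. Massouli\'e, Community detection thresholds and the weak
Ramanujan property, STOC (2014).

\bibitem{MNS} E. Mossel, J. Neeman and A. Sly, Reconstruction and estimation in
the planted partition model, Probab. Theory Related Fields 162 (2015); A proof of
the block model threshold conjecture, Combinatorica 38 (2018).

\bibitem{redemption} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly,
L. Zdeborov\'a and P. Zhang, Spectral redemption in clustering sparse networks,
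Proc. Natl. Acad. Sci. USA 110 (2013).

\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e, Non-backtracking
spectrum of random graphs: community detection and non-regular Ramanujan graphs,
Ann. Probab. 46 (2018), arXiv:1501.06087.

\bibitem{SKZ} A. Saade, F. Krzakala and L. Zdeborov\'a, Spectral clustering of
graphs with the Bethe Hessian, NIPS (2014), arXiv:1406.1880.

\bibitem{MRW} S. Mohanty, P. Raghavendra and D. X. Wu, Robust recovery for
stochastic block models, simplified and generalized, STOC (2024).

\bibitem{SZ} L. Stephan and Y. Zhu, Community detection with the Bethe-Hessian,
COLT (2025), arXiv:2411.02835.

\bibitem{DM1} D. Dong and T. McKenzie, The Bethe-Hessian down to the percolation
threshold, arXiv:2608.16672 (2026).

\bibitem{DM2} D. Dong and T. McKenzie, Bethe Hessian recovery through the
Kesten--Stigum regime, arXiv:2610.41802 (2026).

\bibitem{WF} Y. Watanabe and K. Fukumizu, Graph zeta function in the Bethe free
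energy and loopy belief propagation, NIPS (2009), arXiv:1002.3307.

\bibitem{BCG} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada, Convergence of
the spectral radius of a random matrix through its characteristic polynomial,
Probab. Theory Related Fields 182 (2022).

\bibitem{Coste} S. Coste, Sparse matrices: convergence of the characteristic
polynomial seen from infinity, arXiv:2106.00593 (2021).

\bibitem{MR} S. Mohanty and A. Rajaraman, Eigenvalue bounds for random matrices
via zerofreeness, arXiv:2509.25471 (2025).

\bibitem{WF2} Y. Watanabe and K. Fukumizu, New graph polynomials from the Bethe
approximation of the Ising partition function, arXiv:0908.3850 (2009).

\bibitem{FM} Z. Fan and A. Montanari, How well do local algorithms solve
semidefinite programs?, STOC (2017).

\bibitem{BBK} F. Benaych-Georges, C. Bordenave and A. Knowles, Spectral radii of
sparse random matrices, arXiv:1704.02945 (2017).

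\bibitem{BN} F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and
eigenvectors of finite, low rank perturbations of large random matrices, Adv.
Math. 227 (2011).

\bibitem{BJR} B. Bollob\'as, S. Janson and O. Riordan, The phase transition in
inhomogeneous random graphs, Random Structures Algorithms 31 (2007).

\bibitem{vdH} R. van der Hofstad, \emph{Random Graphs and Complex Networks},
Vol.~2, Cambridge University Press (2024), Chapter 3.

\bibitem{KeSt} H. Kesten and B. P. Stigum, Additional limit theorems for
indecomposable multidimensional Galton--Watson processes, Ann. Math. Statist. 37
(1966).

\end{thebibliography}

\end{document}
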